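# On the size of a stability set in the separation of parametric convex polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two convex polyhedral sets in $\mathbb R^n$ are given by $N$ inequalities with a common strict solution, and a parametric inequality is added to the first set. Hladík divided the parameters that make the sets separable into stability sets and described each of them by a linear system. We determine how far this system can be shortened for generic parameters. For $n\ge2$ and $N\ge n+1$, the largest number of facets of a stability set is $\binom{\lfloor (N+n-1)/2\rfloor}{n-1}$ up to a factor polynomial in $n$. For fixed $n$ we find the worst-case order of every face number; in particular, there can be $\Theta(N^{(n-1)\lfloor n/2\rfloor})$ extreme rays. For $n\ge12$ and $N\ge2n$, the logarithm of the largest number of extreme rays is $\Theta(n^2\log(N/n))$. The same bounds hold for a single chamber of a configuration of $N+1$ points in $\mathbb R^n$.

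**Keywords:** convex polyhedra, parameters, separating hyperplane, stability set, chamber complex, Upper Bound Theorem

**MSC 2020:** 90C31, 52B05, 52B35

## 1. Introduction

Hladík [10] studied the separation of two convex polyhedral sets when one row of the constraint matrix consists of parameters. His Theorem 5 describes a stability set by listing $n+1$ inequalities for each feasible basis of an auxiliary polyhedron. With $N$ fixed rows in $\mathbb R^n$, the list has up to $(n+1)\binom{N+1}{n+1}$ members. In his Example 1, only three inequalities remain for each stability set once the redundant ones are removed.

We ask how many remain in the worst case, and whether a description by extreme rays can be shorter. For fixed $n$ the answers have order $N^{n-1}$ for inequalities and $N^{(n-1)\lfloor n/2\rfloor}$ for extreme rays. The number of inequalities is determined for all $n\ge2$ and $N\ge n+1$ up to a factor $O(n^3)$.

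The closure of a stability set is a chamber of a vector configuration. Chambers are also studied as secondary cones [4], [7] and as type cones of polytopes [12]. Billera, Filliman and Sturmfels [4] and Padrol, Philippe and Santos [14] bounded their number, while we are concerned with the size of one of them.

The facets of a chamber give minimal non-faces of an associated simplicial polytope (Cox and von Renesse [6]), and Nagel [13] bounded the number of such non-faces. Thus an upper bound of the kind in Theorem 2 is implicit in earlier work, and our contribution is the lower bounds. These do not follow from examples with many minimal non-faces: a polygon has quadratically many, but its type cone has only linearly many facets.

Two families of large chambers are known to us. In the plane, the central cell cut out by the diagonals of a regular odd polygon has as many sides as the polygon. In high dimension, the weight cones of Boolean threshold functions [2], [3] give chambers with $N$ about $2n$ and up to $2^{(1+o(1))n}$ facets. Theorem 2 shows that the true maximum for $N=2n$ is $(3\sqrt3/2)^{(1+o(1))n}$, where $3\sqrt3/2\approx2.598$.

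Our constructions borrow three ideas. The alternating moment curve is the Gale diagram of a cyclic polytope [7]. Fixing the sum of the parameters on a curve creates many concurrences, as in Füredi and Palásti [8]. Ordering a grid lexicographically along a convex curve is familiar from the large shadows of Amenta and Ziegler [1].

For a labelled family $W=(w_a)$ of vectors, $W_I$ is the subfamily with labels in $I$, and $\operatorname{cone}W_I$ is the set of its non-negative combinations. The $i$th unit vector is $e_i$.

## 2. Basic definitions and theorems

We use the Upper Bound Theorem of McMullen [11] in the following form.

**Theorem 1.** *A polytope of dimension $D\ge1$ with at most $f$ facets has at most $2\binom{f-\lceil D/2\rceil}{f-D}$ vertices. For fixed $D$ it has $O(f^{\lfloor D/2\rfloor})$ faces.*

Let $n\ge2$ and
$$\mathcal M_1=\{x\in\mathbb R^n: Ax\le b\},\qquad \mathcal M_2=\{x\in\mathbb R^n: Cx\le d\}.$$
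Let $N$ be the total number of rows, redundant or not. The inequality $\lambda^Tx\le\nu$, with parameters $(\lambda,\nu)$, is added to $\mathcal M_1$. Throughout, we assume that some point satisfies all $N$ fixed inequalities strictly. This is the case in which the added row is needed for separation.

Let $w_1,\dots,w_N\in\mathbb R^{n+1}$ be the rows of $(A\mid b)$ and $(C\mid d)$, and put $w_0=(0,1)$. By our assumption, $W=(w_0,\dots,w_N)$ is *pointed*: some linear form is positive on all its vectors. Let $W'$ consist of $w_0$ and the rows of $(A\mid b)$. By Farkas' lemma, the solution set of [10, Theorem 4] is
$$-(\operatorname{cone}W\setminus\operatorname{cone}W').$$
The auxiliary polyhedron $\mathcal Q^*(\lambda,\nu)$ of [10] is given by
$$\sum_{a=0}^Nu_aw_a+u_*(\lambda,\nu)=0,\qquad \sum_{a=1}^Nu_a+u_*=1,\qquad u\ge0.\tag{2.1}$$

**Definition 1** ([10]). Let $(\lambda^0,\nu^0)$ belong to the solution set. Take the closure of the set of parameters for which all feasible bases of $\mathcal Q^*(\lambda^0,\nu^0)$ stay feasible. Its intersection with the solution set is the *stability set* of $(\lambda^0,\nu^0)$.

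**Definition 2.** A *basic cone* of $W$ is a cone generated by $n+1$ linearly independent vectors of $W$. A vector is *generic* if it lies in no subspace spanned by at most $n$ vectors of $W$. For generic $p\in\operatorname{cone}W$, the *chamber* $\mathcal C(p)$ is the intersection of all basic cones containing $p$.

A chamber is a pointed cone of dimension $n+1$. The next fact is standard [7].

**Lemma 1.** *Let $W$ be pointed and let $p'\in\mathcal C(p)$ be generic. Then every basic cone containing $p'$ contains $p$.*

*Proof.* The basic cones containing $p'$ correspond bijectively to the vertices of the polytope $\{u\ge0:\sum u_aw_a=p'\}$. Choose an objective function whose unique optimum is a given vertex, and take an optimal basis for the right-hand side $p$. This basis is also feasible for $p'$, hence optimal for $p'$. So it is the basis of the given vertex. □

**Proposition 1.** *The closure of the stability set of a generic parameter $-p$ is $-\mathcal C(p)$. Conversely, every chamber of a pointed family of $N+1$ vectors in $\mathbb R^{n+1}$ is linearly isomorphic to the closure of such a stability set.*

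*Proof.* Since $W$ is pointed, every solution of (2.1) has $u_*>0$. A feasible basis therefore consists of the parametric column and a set $I$ of $n+1$ labels with $-(\lambda,\nu)\in\operatorname{cone}W_I$. The first $n+1$ rows of the basis matrix have full rank, so $W_I$ is independent.

Conversely, suppose that $W_I$ is independent and $-(\lambda,\nu)\in\operatorname{cone}W_I$. The kernel of these rows is spanned by a non-negative vector on which the last row is positive, so the basis is feasible. Thus the bases of $\mathcal Q^*(-p)$ stay feasible exactly on $-\mathcal C(p)$.

We have $p\notin\operatorname{cone}W'$. By Lemma 1 and Carathéodory's theorem, no generic point of $\mathcal C(p)$ lies in $\operatorname{cone}W'$. Generic points are dense in $\mathcal C(p)$, which proves the first claim.

For the second claim, choose coordinates in which one vector is $(0,1)$ and all last coordinates are positive. Use one further vector as the only row of $\mathcal M_1$, and the rest as the rows of $\mathcal M_2$. The origin satisfies all inequalities strictly. Since $\dim\operatorname{cone}W'\le2$, the negatives of the generic points of the chamber belong to the solution set. □

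For $1\le j\le n$, let $\Phi_j(n,N)$ be the largest number of faces of codimension $j$ of the closure of a stability set of a generic parameter, over all instances with at most $N$ rows. Thus $\Phi_1$ counts facets and $\Phi_n$ counts extreme rays. By Proposition 1, we may work with chambers of pointed families of at most $N+1$ vectors.

Section 3 gives a tool for constructing chambers. Section 4 deals with facets, Section 5 with all faces in fixed dimension, and Section 6 with extreme rays in growing dimension. Section 7 treats auxiliary variables.

## 3. Local description of chambers

We start with a family in which many walls pass through one point, and then perturb it. Let $W^\delta$, $\delta\ge0$, be families with the same labels such that $W^\delta\to W^0$ as $\delta\to0$. Let $p\ne0$. A *contact set* is a set $I$ of at most $n$ labels with $p\in\operatorname{cone}W^0_I$. We assume the following.

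- (A1) $W^\delta$ is pointed for small $\delta>0$, and no $n$ or fewer vectors of $W^0$ have a non-trivial non-negative linear dependence.
- (A2) Contact sets exist, and each has exactly $n$ elements.
- (A3) For each contact set $I$ we are given linear forms $\varphi_I^\delta\to\varphi^0_I$ vanishing on $W_I^\delta$, and $\varphi_I^0$ is positive on some vector of $W^0$.

By (A2) and Carathéodory's theorem, $W_I^0$ is independent and $p$ is a combination of its vectors with positive coefficients.

**Lemma 2.** *There is an open ball $\mathcal B$ around $p$, depending only on $W^0$ and $p$, such that the following holds for all small $\delta>0$. If all $\varphi_I^\delta$ are positive at some point of $\mathcal B$, then $W^\delta$ has a chamber $\mathcal C$ on which all $\varphi_I^\delta$ are non-negative, and*
$$\mathcal C\cap\mathcal B=\{x\in\mathcal B:\varphi_I^\delta(x)\ge0\text{ for all contact sets }I\}.$$

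*Proof.* Choose $\mathcal B$ so small that its closure has two properties:

1. It misses $\operatorname{cone}W_J^0$ for every $n$-element set $J$ that is not a contact set.
2. In every basis $W^0_{I\cup\{a\}}$ with $I$ a contact set, its points have positive coordinates indexed by $I$.

Both properties persist for $W^\delta$ with small $\delta$. For the second, this is continuity. If the first failed along a sequence $\delta\to0$, bounded coefficients would contradict the choice of $\mathcal B$ in the limit, and unbounded ones would contradict (A1).

Let $\mathcal D$ be the open convex subset of $\mathcal B$ where all $\varphi_I^\delta$ are positive, and take a generic $p'\in\mathcal D$. For a contact set $I$, choose $a$ with $\varphi_I^0(w_a^0)>0$. By the second property, $p'\in\operatorname{cone}W^\delta_{I\cup\{a\}}$. Hence $\varphi_I^\delta\ge0$ on $\mathcal C=\mathcal C(p')$.

By the first property, $\mathcal D$ meets the boundary of no basic cone. So $\mathcal C$ contains $\mathcal D$ and its closure. □

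To count faces, we magnify the picture. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $T_\delta$ be affine bijections of $\mathbb R^n$ onto hyperplanes of $\mathbb R^{n+1}$ that miss the origin, with $T_\delta(\Omega)\subset\mathcal B$ for small $\delta$. Suppose that the affine functions
$$\psi_I^\delta=\delta^{-1}\varphi_I^\delta\circ T_\delta$$
converge to functions $\psi_I$, all of which are positive at some point of $\Omega$. If $T_\delta(x)\to p$ for all $x$, any sufficiently large ball can serve as $\Omega$.

Put $\mathcal P=\{x:\psi_I(x)\ge0\text{ for all }I\}$. A collection of contact sets is *regular* if its functions $\psi_I$ have independent gradients and vanish at a point of $\Omega$ where all other $\psi_I$ are positive.

**Lemma 3.** *For all small $\delta>0$, the chamber of Lemma 2 has*

(a) *at least as many faces of codimension $j$ as there are regular collections of size $j$;*

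(b) *at least as many extreme rays as $\mathcal P$ has vertices in $\Omega$.*

*Proof.* Inside $\Omega$, the set $T_\delta^{-1}(\mathcal C)$ coincides with $\mathcal P^\delta=\{x:\psi_I^\delta(x)\ge0\text{ for all }I\}$.

(a) By independence of the gradients, a regular collection stays regular for $\psi^\delta$. It then defines a face of codimension $j$ on which exactly its own forms vanish. Different collections give different faces.

(b) Let $v\in\Omega$ be a vertex of $\mathcal P$, and take a linear function minimized on $\mathcal P$ only at $v$. Let $K\subset\Omega$ be a small closed ball around $v$. Strict feasibility implies that $\mathcal P^\delta\cap K\to\mathcal P\cap K$ in the Hausdorff metric. For small $\delta$, all minimizers on $\mathcal P^\delta\cap K$ therefore lie in the interior of $K$. By convexity they form a bounded face of $\mathcal P^\delta$, which has a vertex. Now choose disjoint balls for different $v$. □

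## 4. Number of facets

Put
$$B(n,N)=\binom{\lfloor (N+n-1)/2\rfloor}{n-1}.$$

**Theorem 2** (Number of facets). *For all $n\ge2$ and $N\ge n+1$,*
$$\frac{B(n,N)}{3n^2}\le\Phi_1(n,N)\le2(n+1)B(n,N).$$

*Proof of the upper bound.* Following Clarkson [5], we charge a polytope to its optimal vertex. Since $B$ is monotone in $N$, we may assume that there are exactly $N+1$ vectors.

Let $F$ be a facet of $\mathcal C(p)$, defined by a form $\varphi_F$ with $\varphi_F(p)>0$. It lies in a facet $\operatorname{cone}W_{I_F}$ of a basic cone, where $|I_F|=n$ and $\varphi_F$ vanishes on $W_{I_F}$. Put
$$Z_F=\{a:\varphi_F(w_a)>0\}.$$
This set determines $F$. Indeed, if $Z_F=Z_{F'}$, then $\varphi_F\le0$ on $W_{I_{F'}}$ and hence on $F'$, so $F'=F$.

For $z\in Z_F$, the basic cone of $I_F\cup\{z\}$ contains interior points of $\mathcal C(p)$ near the relative interior of $F$. By Lemma 1 it contains $p$, necessarily in its interior. Consequently, for every linear form $\varphi\neq0$,
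$$\varphi(p)=0\ \text{ and }\ \varphi(w_a)\le0\ \ (a\notin Z_F)\quad\Longrightarrow\quad\varphi(w_z)>0\ \ (z\in Z_F).\tag{4.1}$$
A form satisfying the left-hand side exists: subtract from $\varphi_F$ a suitable positive multiple of a form that is positive on $W$.

Fix a basic cone containing $p$. Every $Z_F$ contains one of its $n+1$ labels. It suffices to show that each such label $z$ lies in at most $2B(n,N)$ sets $Z_F$. For $z\in Z_F$, consider
$$\Delta_F=\{\varphi:\varphi(p)=0,\ \varphi(w_z)=1,\ \varphi(w_a)\le0\text{ for }a\notin Z_F\}.$$
By (4.1), $\Delta_F$ is non-empty and bounded, and each of its points determines $Z_F$.

Let a bar denote the quotient by the span of $p$ and $w_z$, which has dimension $n-1$. Choose $e$ such that $\bar e$ is not in the span of any $n-2$ vectors $\bar w_a$, and maximize $\varphi(e)$ on $\Delta_F$. Linear programming duality gives a set $R$ of $n-1$ tight constraints such that $\bar W_R$ is a basis whose cone has $\bar e$ in its interior. The set $R$ determines the optimal $\varphi$, and hence $F$.

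Each such $R$ is the support of an extreme ray of the cone
$$\Big\{(u_a)_{a\ne z}\ge0:\ \sum_{a\ne z}u_a\bar w_a\in\mathbb R\bar e\Big\}.$$
If some $R$ exists, this cone contains a strictly positive vector. Its cross-section is then a polytope of dimension $N-n+1$ with at most $N$ facets. By Theorem 1 it has at most $2B(n,N)$ vertices. □

*Proof of the lower bound.* Put
$$r=n-1,\qquad h=\lfloor(N-r)/2\rfloor,\qquad k=\lfloor h/n\rfloor,\qquad N'=N-2k.$$
Then $B(n,N)=\binom{h+r}{r}$, $h-k\ge1$ and $N'\ge r+2$.

*Step 1: the index sets.* Call $E=\{a_1<\dots<a_r\}\subset\{1,\dots,N'\}$ *admissible* if $N'-a_i\equiv r-i\pmod2$ for all $i$. Equivalently, $a_i=N'-r+i-2c_i$ with integers $h-k\ge c_1\ge\dots\ge c_r\ge0$. The number of admissible sets is
$$\binom{h-k+r}{r}\ge(1-1/n)^{r}B(n,N)\ge B(n,N)/3.$$
Their sums take at most $rh+1\le nh$ values. Let $S$ consist of the $k+1$ most frequent values, or of all values if there are fewer. Since $k+1>h/n$, at least $B(n,N)/(3n^2)$ admissible sets have their sum in $S$.

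*Step 2: the vectors.* Let $\Pi$ be the space of real polynomials of degree at most $r$, and identify $\mathbb R^{n+1}$ with $\Pi^*\times\mathbb R$. Let $\varepsilon_t\in\Pi^*$ be evaluation at $t$, and let $\kappa_i\in\Pi^*$ extract the coefficient of degree $i$. For $1\le a\le N'$ and $s\in S$, put
$$\theta(a)=\sum_{i=1}^r\log(N'+i-a),\qquad w_a^\delta=\big((-1)^{N'-a}\varepsilon_{a+\delta\theta(a)},\ \delta^2\big),\qquad v_s=(-s\kappa_r,\ 1).$$
These are at most $N+1$ vectors. Take $p=(\kappa_{r-1},1)$.

For $\delta>0$ all last coordinates are positive. At $\delta=0$, a non-negative dependence cannot involve any $v_s$, and evaluations at $n$ distinct points are independent. Hence (A1) holds.

*Step 3: the contact sets.* A contact set contains at least one $v_s$, and so a set $E$ of at most $r$ labels $a$. Moreover, $\kappa_{r-1}+s'\kappa_r$ lies in the span of $\{\varepsilon_a:a\in E\}$, where $s'$ is an average of the values $s$ used.

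If $|E|<r$, a monic polynomial of degree $r-1$ vanishing on $E$ gives a contradiction. So $|E|=r$, exactly one $v_s$ is used, and $s'=s$. Applying the relation to $P_E(t)=\prod_{a\in E}(t-a)$ shows that $s$ is the sum of $E$.

Conversely, if $s$ is the sum of $E$, then
$$\kappa_{r-1}+s\kappa_r=\sum_{a\in E}\frac{\varepsilon_a}{P_E'(a)}.$$
This holds on polynomials of degree below $r$ by Lagrange interpolation, and both sides vanish on $P_E$. The sign of $P_E'(a_i)$ is $(-1)^{r-i}$. Thus the contact sets correspond exactly to the admissible sets with sum in $S$, and (A2) holds.

Let $P_E^\delta(t)=\prod_{a\in E}(t-a-\delta\theta(a))$. The form $(x,z)\mapsto x(P_E^\delta)+sz$ vanishes on $v_s$ and equals $s\delta^2$ on $w_a^\delta$ for $a\in E$. These vectors stay independent in the limit, so a correction of order $\delta^2$ gives a form $\varphi_E^\delta$ vanishing on all of them.

The complement of $E$ in $\{1,\dots,N'\}$ contains two consecutive integers. Indeed, all gaps above $a_1$ have even length, and if they are all empty, then $1,2\notin E$. The values $\varphi_E^0(w_a^0)=(-1)^{N'-a}P_E(a)$ at these two integers have opposite signs. Hence (A3) holds.

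*Step 4: every contact set gives a facet.* With $T_\delta(x)=(\kappa_{r-1}+\delta x,1)$, we obtain
$$\psi_E(x)=x(P_E)-\sum_{a\in E}\theta(a)=x(P_E)-\sum_{i=1}^r\log P_E(N'+i).$$
All these functions are positive at a large multiple of $\kappa_r$. For a given $E$, put
$$x_E=\sum_{i=1}^r\left(\frac{\varepsilon_{N'+i}}{P_E(N'+i)}+\big(\log P_E(N'+i)-1\big)\kappa_r\right).$$
For any $E'$, write $\rho_i=P_{E'}(N'+i)/P_E(N'+i)>0$. Then
$$\psi_{E'}(x_E)=\sum_{i=1}^r(\rho_i-1-\log\rho_i)\ge0.$$
Equality forces two monic polynomials of degree $r$ to agree at $r$ points, so it holds only for $E'=E$. Every single contact set therefore forms a regular collection. Lemma 3(a) and Step 1 finish the proof. □

**Example 1.** For $n=20$ and $N=60$ we have $B(n,N)=\binom{39}{19}$. Thus sixty inequalities in twenty variables can produce a stability set with more than $5\cdot10^7$ facets. For $N=2n$, Stirling's formula shows that $\Phi_1(n,2n)$ equals $(3\sqrt3/2)^n$ up to a factor polynomial in $n$.

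## 5. Faces in fixed dimension

The remaining constructions use *coloured families*. Each label $a$ has a colour $i(a)\in\{1,\dots,n\}$, a height $h_a\in\mathbb R$, and an affine function $\ell_a(h)=k_a+c_a^Th$ on $\mathbb R^n$. Put
$$w_a^\delta=(e_{i(a)}-\delta c_a,\ h_a+\delta k_a),\qquad p=(1,\dots,1,0),$$
and write points of $\mathbb R^{n+1}$ as $(y,t)$. The form $\sum y_i$ equals $1$ on $W^0$, so (A1) holds.

The contact sets are the sets $I=\{a_1,\dots,a_n\}$ with $i(a_j)=j$ and $\sum_jh_{a_j}=0$. Let $h_I$ be the vector of their heights. The form $t-\beta^Ty$ vanishes on $W_I^\delta$ if and only if $\beta_i=h_{a_i}+\delta\ell_{a_i}(\beta)$ for all $i$. So we may take
$$\varphi_I^\delta(y,t)=t-\sum_{i=1}^ny_i\big(h_{a_i}+\delta\ell_{a_i}(h_I)+O(\delta^2)\big).\tag{5.1}$$
Condition (A3) holds whenever some colour has a label higher than the one used in $I$. This will always be the case.

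**Theorem 3** (Faces in fixed dimension). *For fixed $n\ge2$ and $1\le j\le n$,*
$$\Phi_j(n,N)=\Theta\big(N^{(n-1)\min\{j,\lfloor n/2\rfloor\}}\big)\qquad(N\to\infty).$$
*One stability set attains these orders for all $j$ simultaneously.*

*Proof.* A cross-section of a chamber is an $n$-dimensional polytope with $f=O(N^{n-1})$ facets, by Theorem 2. It has at most $\binom fj$ faces of codimension $j$, and $O(f^{\lfloor n/2\rfloor})$ faces in all. This gives the upper bound.

For the lower bound, let $M=\lfloor N/n^2\rfloor\ge2$ and $V=M^{n-1}$.

*Step 1: one block.* Give each colour $i<n$ the heights $0,\dots,M-1$. Give colour $n$ all integer heights from $-(n-1)(M-1)$ to $1$. The contact sets correspond to the vectors $\alpha\in\{0,\dots,M-1\}^{n-1}$ of the first $n-1$ heights.

Put $\omega=(1,M,\dots,M^{n-2})^T$ and $X=\omega^T\alpha$. Then $X$ takes each of the values $0,\dots,V-1$ once, and we regard it as a linear function of the height vector. For the label of colour $i<n$ and height $c$, take $\ell_a=-M^{i-1}cX$. For colour $n$, take $\ell_a=0$. On every contact set, $\sum_i\ell_{a_i}(h_I)=-X^2$.

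Identify $\mathcal H=\{(y,t):\sum y_i=0\}$ with $\mathbb R^n$ by the coordinates $\eta_i=y_i-y_n$ for $i<n$ and $\tau=t$. With $T_\delta(x)=p+\delta x$ for $x\in\mathcal H$, formula (5.1) gives
$$\psi_\alpha(\eta,\tau)=\tau-\alpha^T\eta+X^2.$$

*Step 2: several blocks.* For $g=1,\dots,\lceil n/2\rceil$, let $L_g$ be an invertible linear map of $\mathcal H$, extended by $L_gp=p$. Take the union of the images of the block under the maps $L_g^{-1}$. It has at most $n^2M\le N$ vectors. It satisfies (A1), since the maps preserve $\sum y_i$.

We claim that, for a dense set of choices of the $L_g$, the contact sets of the union are just those of the blocks. Let $I$ have at most $n$ labels, and consider the spans modulo $p$ of its parts in the different blocks. Their dimensions add up to at most $n$. Hence their sum is direct whenever the $L_g$ lie outside a proper algebraic set. There are finitely many $I$, so we can ensure this for all of them.

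If $p\in\operatorname{cone}W_I^0$, the contribution of each part is then a multiple of $p$, and one of these multiples is positive. That part is a contact set of its block. It has $n$ elements, so it is the whole of $I$. This proves the claim.

The limit functions of the union are $\psi_\alpha(L_gx)$.

*Step 3: the choice of maps.* Write $x=(x_1,\dots,x_n)$ and put $x_{n+1}=0$. Consider first the singular maps
$$L_g^*x=(x_{2g}\,\omega,\ x_{2g-1}).$$
They give the functions $x_{2g-1}-x_{2g}X+X^2$, which are all positive when the odd-indexed coordinates are large and the others are zero.

Let $q=\lfloor n/2\rfloor$ and choose any $X_1,\dots,X_q\in\{0,\dots,V-2\}$. Consider the point with
$$x_{2g-1}=X_g(X_g+1),\qquad x_{2g}=2X_g+1\qquad(g\le q),$$
and with $x_n=0$ if $n$ is odd. There the functions of block $g\le q$ equal $(X-X_g)(X-X_g-1)$. For odd $n$, those of the last block equal $X^2$.

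Exactly $n$ functions vanish at this point, their gradients are independent, and all other functions are positive. This gives $(V-1)^q$ regular collections of size $n$. They remain regular for invertible $L_g$ close to $L_g^*$, which we choose as in Step 2.

Subcollections of regular collections are regular. From each of ours, select $j$ members that include the one with $X=X_g$ for every $g\le\min\{j,q\}$. The selection determines these $X_g$. Hence there are at least $(V-1)^{\min\{j,q\}}$ regular collections of size $j$, and Lemma 3(a) applies. □

For instance, in $\mathbb R^4$ a stability set can have order $N^3$ facets and order $N^6$ extreme rays.

## 6. Extreme rays in growing dimension

The preceding construction needs about $n^2$ rows. To manage with $2n$ rows, we let all blocks share their digits.

**Theorem 4** (Number of extreme rays). *For $n\ge12$ and $N\ge2n$,*
$$\Phi_n(n,N)\ge\lfloor N/n\rfloor^{\lfloor n/6\rfloor^2-1}.$$
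*In this range, $\log\Phi_n(n,N)=\Theta(n^2\log(N/n))$ with absolute constants.*

*Proof.* An extreme ray is determined by $n$ facets. By Theorem 2,
$$\Phi_n\le\Phi_1^n\le\big(2(n+1)(3N/n)^n\big)^n,$$
which gives the upper estimate.

For the lower estimate, put $m=\lfloor n/6\rfloor$, $M=\lfloor N/n\rfloor$, $V=M^m$ and $H=mM$. We construct a coloured family with $3m+1$ colours: $m$ *digits*, $m$ *selectors*, $m$ *gates* and one *balancing colour*.

For a height vector, let $\alpha$ be its digit part and put $X=\sum_{i=1}^mM^{i-1}\alpha_i$. Let $\gamma_g$ be the height of selector $g$ divided by $H$. The labels are as follows, where $\Lambda>0$ will be chosen later.

| Colour | Heights | Functions $\ell_a$ |
|---|---|---|
| digit $i$ | $c=0,\dots,M-1$ | $-M^{i-1}cX$ |
| selector $g$ | $0$ and $H$ | $0$ and $-\Lambda X$, respectively |
| gate $g$ | two labels of height $0$ | $0$ and $\Lambda\big(X-V(1-\gamma_g)\big)$ |
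| balancing | $1$, and $-s$, $-s-H$ for $s=0,\dots,m(M-1)$ | $0$ |

Since $m(M-1)<H$, a contact set consists of an arbitrary $\alpha$, a vector $\gamma\in\{0,1\}^m$ with at most one non-zero entry, arbitrary gate labels, and the unique matching balancing label.

Define $T_\delta(\eta,\zeta,\xi,\tau)$, for $\eta,\zeta,\xi\in\mathbb R^m$ and $\tau\in\mathbb R$, by
$$y_{\text{digit }i}=1+\delta\eta_i,\quad y_{\text{selector }g}=1+\frac{\delta\zeta_g}{H},\quad y_{\text{gate }g}=1+\frac{\xi_g}{\Lambda},\quad y_{\text{balancing}}=1,\quad t=\delta\tau.$$
By (5.1), the limit functions are
$$\tau-\alpha^T\eta-\gamma^T\zeta+X^2+\Lambda X\sum_g\gamma_g-\sum_g\Big(1+\frac{\xi_g}{\Lambda}\Big)\ell_{\text{gate }g}.$$
Where all $\xi_g>-\Lambda$, the strongest inequality uses the larger of the two values at each gate. As $0\le X<V$, this value is $\Lambda\gamma_gX$. In that region, $\mathcal P$ therefore coincides with the polyhedron $\mathcal P'$ given by
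$$\tau-\alpha^T\eta-\zeta_g-\xi_gX+X^2\ge0\qquad\big(\alpha\in\{0,\dots,M-1\}^m,\ g=0,\dots,m\big),\tag{6.1}$$
where $\zeta_0=\xi_0=0$.

The polyhedron $\mathcal P'$ does not depend on $\Lambda$, and it contains no line. Indeed, the inequalities with $g=0$ force the $\tau$ and $\eta$ components of the direction of a line to vanish. The remaining inequalities then do the same for $\zeta$ and $\xi$.

Choose $X_0,\dots,X_m\in\{0,\dots,V-1\}$, each with lowest digit less than $M-1$. Put
$$\eta_i=(2X_0+1)M^{i-1},\quad \tau=X_0(X_0+1),\quad \xi_g=2(X_g-X_0),\quad \zeta_g=\tau-X_g(X_g+1).$$
At this point the left-hand side of (6.1) equals $(X-X_g)(X-X_g-1)$. So the inequalities with $X\in\{X_g,X_g+1\}$, $g=0,\dots,m$, define a non-empty face of $\mathcal P'$. This face has a vertex.

Subtracting the two equations for the same $g$ gives $\eta_1+\xi_g=2X_g+1$. Thus the vertex determines all $X_g$, and $\mathcal P'$ has at least
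$$\big((M-1)M^{m-1}\big)^{m+1}\ge M^{m^2-1}$$
vertices.

Let $\Omega$ be a ball containing these vertices and the point $(0,0,0,1)$, at which all limit functions are positive. The ball $\mathcal B$ does not depend on $\Lambda$. We can therefore fix $\Lambda$ so large that $\xi_g>-\Lambda$ on $\Omega$ and $T_\delta(\Omega)\subset\mathcal B$ for small $\delta$. Lemma 3(b) gives a chamber with at least $M^{m^2-1}$ extreme rays.

The family has $3mM+2m+3$ vectors. Add $n-3m-1$ new coordinates and their unit vectors. This multiplies the chamber by an orthant, so no extreme ray is lost. The total number of vectors is $3mM-m+n+2\le N+1$, because $3mM\le N/2\le N-n$. □

## 7. Descriptions with auxiliary variables

The solution set is the difference of two cones, each of which is a projection of an orthant of dimension at most $N+1$. Stability sets have no such short description. This follows readily from a theorem of Göös, Jain and Watson [9]. They construct bounded-degree graphs on $v\to\infty$ vertices for which every polyhedron projecting onto the independent set polytope needs $2^{\Omega(v/\log v)}$ inequalities.

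**Proposition 2.** *For infinitely many $n$, there is an instance with $N=2n-1$ and a stability set whose closure is not a projection of any polyhedron with fewer than $2^{cn/\log n}$ inequalities. Here $c>0$ is an absolute constant.*

*Proof.* Take one of these graphs. We may delete its isolated vertices, since each costs at most two inequalities. Introduce a binary variable for each vertex and each edge. Let $n-1=O(v)$ be the number of variables.

For the $k$th edge $e=\{a,b\}$, multiply the equation $x_a+x_b+x_e=1$ by $2\cdot4^k$, and add the resulting equations. We obtain one equation $\sum c_ix_i=s$ with positive even coefficients and the same set $S$ of binary solutions. The polytope $\operatorname{conv}S$ projects onto the independent set polytope.

Take the coloured family with heights $0,c_i$ in colour $i<n$, heights $-s,1-s$ in colour $n$, and all $\ell_a=0$. By parity, its contact sets correspond exactly to $S$. All their forms vanish at $p$, so Lemma 2 gives a chamber $\mathcal C$ with
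$$\mathcal C+\mathbb Rp=\Big\{(y,t):t\ge\sum_{i<n}c_ix_iy_i-sy_n\ \text{ for all }x\in S\Big\}.$$
After scaling the coordinates, the section $y_n=0$ is the cone of all inequalities valid for $S$.

Suppose that $\mathcal C$ is a projection of a polyhedron with $K$ inequalities. Then so is this cone. By linear programming duality, $\operatorname{conv}S$ is a projection of a polyhedron with at most $K+1$ inequalities, and the result of [9] applies. □
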